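\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\title[Sharp thresholds for chaos in routing games]{Sharp Thresholds for Follow-the-Regularized-Leader Chaos in Routing Games with Random Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Follow-the-Regularized-Leader (FoReL) at large demand in linear non-atomic congestion games with a fully mixed equilibrium. The network is arbitrary, and costs are subject to random shocks of any fixed size. We show that the presence of chaos depends on the regularizer, through a steepness index $p\in[0,1]$. If $p<1/2$, as for the Shannon and Tsallis entropies, then in every game the Lyapunov exponent is positive and every two distinct trajectories almost surely form a Li-Yorke pair. If $p=1$, as for an exponential barrier, then in every game every two trajectories merge exponentially fast. In between, the answer depends on the network. With two routes the transition occurs at $p=1/2$, the index of the log-barrier. With $m$ identical routes it occurs at $1-p\sim1/\log_2m$. Hence a regularizer removes chaos from all games if and only if $p=1$.
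\end{abstract}

\maketitle

\section{Introduction}

Commuters who learn from past delays need not settle at an equilibrium. The Multiplicative Weights Update (MWU) is Li-Yorke chaotic in two-route congestion games when the learning rate or the demand is large \cite{PPP,CFMP}. Bielawski, Chotibut, Falniowski, Kosiorowski, Misiurewicz and Piliouras \cite{source} proved this for FoReL with every steep symmetric convex regularizer, provided that the two routes differ. Their theorem suggests that chaos is common to the whole family of algorithms.

However, Li-Yorke chaos may involve only a null set of initial conditions. For MWU with two routes, a rational equilibrium and large demand, almost every orbit converges to a cycle \cite[Lemma 5.1]{natural}, while other parameters give absolutely continuous invariant measures \cite{natural}. Moreover, real delays fluctuate from day to day, and the deterministic theorems do not say what survives such fluctuations. \emph{Which regularizers produce chaos that one would observe? Is there a regularizer that prevents it on every network?}

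{\bf Our model \& results.} We consider linear congestion games on arbitrary networks with a fully mixed equilibrium, and add shocks to the link costs, independent from day to day. Gaussian shocks of arbitrarily small variance are allowed. We compare two populations that start with different beliefs and face the same shocks. The dynamics is \emph{chaotic} if the Lyapunov exponent is positive and any two distinct trajectories almost surely form a Li-Yorke pair. It is \emph{synchronizing} if the exponent is negative and any two trajectories merge.

To a separable regularizer we attach an index $p\in[0,1]$ (Table \ref{tab}). For all sufficiently large demands the following holds.
\begin{itemize}
\item If $p<1/2$, every game is chaotic, including the symmetric ones. If $p=1$, every game is synchronizing (Theorem \ref{thm:all}).
\item With two routes, the exponent is asymptotically proportional to $\cot\pi p$. The threshold is $p=1/2$, whatever the costs and the law of the shocks. The log-barrier lies on the threshold. It synchronizes two routes (Theorem \ref{thm:two}), but is chaotic on three or more parallel links (Theorem \ref{thm:all}).
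\item With $m$ identical parallel links, the threshold is $1-p=(1+o(1))/\log_2m$. For the barrier $\sum_ix_i^{-k}$, the critical exponent is $k\sim\log_2m$ (Theorem \ref{thm:many}).
\end{itemize}
In all regimes the time-averaged link loads converge to equilibrium (Section \ref{s:average}).

The mechanism is as follows. At large demand nearly everybody takes the route with the lowest cumulative cost. A perturbation of the beliefs is then carried along unchanged, except on the rare days when two routes nearly tie. A close tie amplifies it, and a looser tie damps it. The index $p$ fixes the relative frequency of these events, and Theorem \ref{thm:limit} turns their balance into an explicit sum over pairs of routes.

Earlier work on avoiding chaos in these games changed the learning rule, by discounting the past \cite{memory} or by adapting the learning rate \cite{adaptive}. In \cite{MS}, rare cost shocks act through a deterministic belief variable. To our knowledge, no threshold in the choice of regularizer was known. In dynamical systems, noise has been used to prove positivity of Lyapunov exponents \cite{LS,BXY}, and it is known that noise can make them negative \cite{Nisoli}. Section \ref{s:def} adapts three standard ideas: stationary laws on directions \cite{FK}, local contraction under a negative exponent \cite{LeJan}, and the passage from local to global synchronization \cite{FGS}. The main new work is in Sections \ref{s:large} and \ref{s:which}.

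\section{Model}

There is a finite set $E$ of links and there are $m\ge2$ routes, with distinct incidence vectors $\mathbf 1_1,\dots,\mathbf 1_m\in\{0,1\}^E$. Routes may overlap in any way. If a fraction $x_i$ of the population takes route $i$, the vector of relative loads is $\ell(x)=\sum_ix_i\mathbf 1_i$.

{\bf Linear costs with shocks}: On day $n$ the split is $x_n$, and link $e$ costs
\[
c_{n,e}=N\big(\alpha_e\ell_e(x_n)+\beta_e+\omega_{n,e}\big),\qquad \alpha_e>0,\quad\beta_e\ge0 .
\]
Here $N$ is the scale of costs, which for $\beta=0$ is the total demand. We make two assumptions throughout.
\begin{enumerate}
\item[(G1)] The game without shocks has an equilibrium $x^*$ that uses all routes.
\item[(G2)] The vectors $\omega_n$ are independent and identically distributed, with mean zero. The vector $(\ip{\mathbf 1_i-\mathbf 1_1}{\omega_n})_i$ has a density on the range of this linear map. The density is positive, decays exponentially, and is $\mathcal C^2$ with bounded second derivatives.
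\end{enumerate}
Parallel links with $\beta=0$ always satisfy (G1). Every nondegenerate centered Gaussian law satisfies (G2).

\subsection{Learning with FoReL}

Fix a learning rate $\varepsilon>0$ and put $a=N\varepsilon$. Starting from an arbitrary initial belief $c_{-1}\in\R^E$, the players choose the point of the simplex
\[
x_n=\arg\min_x\Big(\varepsilon\sum_{k=-1}^{n-1}\ip{c_k}{\ell(x)}+\sum_{i=1}^m\theta(x_i)\Big).
\]
We take $\theta\in\mathcal C^3((0,1])$ with $\theta''>0$ and $\theta'(0^+)=-\infty$, so the regularizer is a negative Arimoto entropy in the terminology of \cite{source}. Adding a linear function to $\theta$ changes nothing, and we normalize $\theta'(1)=0$. Let $\sigma\colon[0,\infty)\to(0,1]$ be the inverse of $-\theta'$, and put $\tau=-\sigma'=1/(\theta''\circ\sigma)$. All regularizers below satisfy two further conditions.
\begin{enumerate}
\item[(R1)] The limit $\displaystyle\frac1p=\lim_{x\to0^+}\frac{\theta'(x)\theta'''(x)}{\theta''(x)^2}\in[1,\infty]$ exists. We call $p$ the \emph{index}.
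\item[(R2)] $\sigma$ has a bounded holomorphic extension to the complex numbers within some fixed distance of $[0,\infty)$.
\end{enumerate}
Condition (R2) is used only in Lemma \ref{lem:L2}. Condition (R1) is equivalent to
\begin{equation}\label{eq:index}
\lim_{y\to\infty}y\tau'(y)/\tau(y)=-1/p .
\end{equation}
In particular $\tau$ is eventually decreasing. Since $\int_0^\infty\tau=1$, we get $y\tau(y)\to0$.

\begin{table}[h]
\caption{Regularizers (before normalization) and their indices.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
\textbf{regularizer}&$\theta(x)$&$\sigma(y)$&$p$\\ \hline
Shannon (MWU)&$x\log x$&$e^{-y}$&$0$\\
Tsallis, $0<q<1$&$-x^q/(1-q)$&$(1+\frac{1-q}{q}y)^{-1/(1-q)}$&$\frac{1-q}{2-q}$\\
log-barrier&$-\log x$&$(1+y)^{-1}$&$\frac12$\\
power barrier, $k>0$&$x^{-k}$&$(1+y/k)^{-1/(k+1)}$&$\frac{k+1}{k+2}$\\
exponential barrier&$\int_x^1e^{1/t}\,dt$&$1/\log(e+y)$&$1$
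\end{tabular}
\end{table}

\section{The random dynamics generated by FoReL}

Put $W=\operatorname{diag}(\sqrt{\alpha_e})$ and
\[
s_i=W(\mathbf 1_i-\ell(x^*)),\qquad v_{ij}=s_j-s_i .
\]
Let $V$ be the span of the $s_i$, let $d=\dim V$, and let $\Sp$ be the unit sphere of $V$. The $s_i$ are the vertices of a polytope $P$, and no three are collinear. Since $\sum x_i^*s_i=0$ and all $x_i^*>0$, the origin is interior to $P$ in $V$.

Let $\Pi$ be the orthogonal projection onto $V$, and set
\[
u_n=N^{-1}\Pi W^{-1}\sum_{k=-1}^{n-1}c_k,\qquad \xi_n=\Pi W^{-1}\omega_n .
\]
The density $g$ of $\xi_n$ has the properties listed in (G2). All routes have equal cost at $x^*$, so $\Pi W^{-1}$ annihilates the equilibrium cost vector. Therefore $x_n=x(u_n)$ and
\begin{equation}\label{eq:dyn}
u_{n+1}=F(u_n)+\xi_n,
\end{equation}
where
\[
x(u)=\arg\min_x\sum_i\big(a\,x_i\ip{s_i}{u}+\theta(x_i)\big),\qquad
S(u)=\sum_ix_i(u)s_i,\qquad F(u)=u+S(u).
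\]
For two parallel links with $\alpha_1+\alpha_2=1$, $\beta=0$ and no shocks, $F$ is conjugate to the map $f_{a,b}$ of \cite{source} on $(0,1)$, with $b=\alpha_2$.

Let $D_i(u)=\ip{s_i}{u}-\min_k\ip{s_k}{u}$ be the amount by which route $i$ trails the best route. Let $G(u)$ be the second smallest of the numbers $D_i(u)$, and put $y_0=\sigma^{-1}(1/m)$.

\begin{proposition}\label{prop:basic}
The following hold.
\begin{enumerate}[i)]
\item $x_i(u)=\sigma(y_i)$, where $y_i=aD_i(u)+y_*$ and $0<y_*\le y_0$.
\item Put $t_i=a\tau(y_i)$ and $\bar s=\sum t_is_i/\sum t_i$. The derivative of $F$ is $J=I-B$, where
\[
B(u)=\sum_it_i(s_i-\bar s)(s_i-\bar s)^T
\]
is positive definite. The map $u\mapsto x(u)$ is Lipschitz and injective.
\item For $i\ne j$, in the sense of quadratic forms,
\begin{equation}\label{eq:sandwich}
\frac{t_it_j}{t_i+t_j}\,v_{ij}v_{ij}^T\le B\le\sum_{k\ne i}t_k\,v_{ik}v_{ik}^T .
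\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
By steepness the minimizer is interior. Thus $x_i=\sigma(a\ip{s_i}{u}+\mu)$, with $\mu$ determined by $\sum x_i=1$. The best route has $x_i\ge1/m$, which gives (i). Differentiating, we get $dx_i=-t_i\ip{s_i-\bar s}{du}$. Hence $DS=-B$ is negative definite, so $S$ and $x$ are injective. Finally,
\[
\ip{Bw}{w}=\min_{c\in\R}\sum_kt_k(\ip{s_k}{w}-c)^2 .
\]
Keeping two terms gives the lower bound in (iii). Taking $c=\ip{s_i}{w}$ gives the upper bound.
\end{proof}

We also allow $a=\infty$, by setting $F_\infty(u)=u+s_i$, where $i$ is the first best route. If $G(u)>0$, which holds almost everywhere, then $F(u)\to F_\infty(u)$ and $B(u)\to0$ as $a\to\infty$. From now on $a\ge1$.

\section{Average behavior --- the stationary law}\label{s:average}

\begin{lemma}\label{lem:stat}
For $a\in[1,\infty]$ the chain \eqref{eq:dyn} has a unique stationary law, and the stationary chain is mixing. This law has a positive density $\rho_a$, and each of its moments is bounded uniformly in $a$. The law of large numbers holds from every initial state.
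\end{lemma}

\begin{proof}
Since $0$ is interior to $P$ and $x_i\le\sigma(D_i)$, we have, uniformly in $a$,
\[
\ip{u}{S(u)}=\min_k\ip{s_k}{u}+\sum_ix_iD_i\le-c|u|+o(|u|).
\]
The map $S$ is bounded, and $\xi_0$ is centered with all moments finite. Expanding the power, we obtain for each integer $k\ge1$
\[
\E\,|F(u)+\xi_0|^{2k}\le|u|^{2k}-c_k|u|^{2k-1}+C_k .
\]
As $g$ is positive and continuous, the chain is irreducible and aperiodic, and compact sets are small. For such a chain this drift inequality implies positive Harris recurrence, convergence in total variation, the law of large numbers, and $\int|u|^{2k-1}\rho_a\le C_k/c_k$ \cite[Theorems 11.3.4, 13.0.1, 14.3.7, 17.1.7]{MT}.
\end{proof}

The sequence $z_n=F(u_n)$ is also a Markov chain, with $z_{n+1}=F(z_n+\xi_n)$. Its unique stationary law $\mu_a$ is the image of $\rho_a$ under $F$, and $\rho_a=\mu_a*g$.

\begin{corollary}
Almost surely, $\frac1n\sum_{k<n}\ell(x_k)\to\ell(x^*)$.
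\end{corollary}

\begin{proof}
We telescope as in \cite{source}: $u_n-u_0=\sum_{k<n}W(\ell(x_k)-\ell(x^*))+\sum_{k<n}\xi_k$. The averages of $|u_k|$ converge, so $u_n/n\to0$.
\end{proof}

\section{Chaos and synchronization}\label{s:def}

In this section $a<\infty$ is fixed, and constants may depend on it. The law of $u_1$ is absolutely continuous with respect to $\rho_a$. By the subadditive ergodic theorem, the top \emph{Lyapunov exponent}
\[
\lambda=\lim_{n\to\infty}\frac1n\log\|J(u_n)\cdots J(u_1)\|
\]
exists almost surely, and is a constant independent of $u_0$.

Two trajectories $(u_n)$, $(u_n')$ are always driven by the same shocks. We call them \emph{distinct} if $u_1\ne u_1'$, that is, if $F(u_0)\ne F(u_0')$. By Lemma \ref{lem:L2} below, this holds for Lebesgue almost every pair of initial states.

\begin{definition}
The dynamics is \emph{chaotic} if $\lambda>0$ and every two distinct trajectories almost surely satisfy
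\[
\liminf_{n\to\infty}|x_n-x_n'|=0<\limsup_{n\to\infty}|x_n-x_n'| .
\]
It is \emph{synchronizing} if $\lambda<0$ and, for every two trajectories, $|x_n-x_n'|\to0$ exponentially fast almost surely.
\end{definition}

Synchronization does not mean that the flow comes to rest. It means that the flow can be predicted from the history of the shocks, without knowing the initial beliefs.

For $w\in\Sp$ and $r\ge0$ put $J_r(u,w)=\int_0^1J(u+trw)\,dt$. Then $F(u+rw)-F(u)=rJ_r(u,w)w$.

\begin{lemma}\label{lem:L2}
$\displaystyle\sup_{z,w,r}\int_V\log^2|J_r(u,w)w|\;g(u-z)\,du<\infty$.
\end{lemma}

\begin{proof}
At every real solution of $\sum\sigma(a\ip{s_i}{u}+\mu)=1$, the derivative in $\mu$ is at most $-\min_{[0,y_0]}\tau<0$. By (R2), the holomorphic implicit function theorem applies with a radius independent of $u$. Hence $J$ has a bounded holomorphic extension to a tube $\{|\operatorname{Im}u|<c\}$.

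The functions $f(t)=\ip{w}{J_r(u+tw,w)w}$ are therefore holomorphic and uniformly bounded on a fixed strip. On $\R$ we have $f\le1$ and
\[
\int_\R(1-f)\,dt=-\int_\R\frac{d}{dt}\ip{w}{S(u+tw)}\,dt\le\diam P .
\]
So $f\ge1/2$ somewhere in $I_0=[0,2\diam P]$. By Montel's theorem, every sequence of these functions has a subsequence with a nonzero limit. By Hurwitz's theorem, its late terms factor on $I_0$ into a monic polynomial of bounded degree, with bounded roots, and a function bounded away from zero. Thus $\int_{I_0}\log^2|f|\le C$ for all $u,w,r$. Since $|\ip{w}{J_rw}|\le|J_rw|\le C$, Fubini's theorem and the exponential decay of $g$ finish the proof.
\end{proof}

We encode the pair $(z,z+rw)$ by $(z,w,r)\in V\times\Sp\times[0,\infty)$. With $u=z+\xi$, it evolves by
\begin{equation}\label{eq:pair}
(z,w,r)\mapsto\big(F(u),\ J_rw/|J_rw|,\ r|J_rw|\big).
\end{equation}
By Lemma \ref{lem:L2}, this is a well-defined Feller chain, and
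\[
h(z,w,r)=\int\log|J_r(u,w)w|\,g(u-z)\,du
\]
is bounded and continuous. The restriction to $r=0$ is the linearized dynamics. Let $\mathcal N_a$ be the set of its stationary laws, and put
\[
\chi_-=\inf_{\nu\in\mathcal N_a}\int h\,d\nu,\qquad\chi_+=\sup_{\nu\in\mathcal N_a}\int h\,d\nu .
\]

\begin{lemma}\label{lem:close}
For every $R$ and every open ball $U\subset V$ there are $n$ and $c>0$ such that $\Pr(u_n,u_n'\in U)\ge c$ whenever $|u_0|,|u_0'|\le R$.
\end{lemma}

\begin{proof}
We have $|u_1-u_1'|\le R'=2R+\diam P$. Go far along a ray on which $G>0$. By \eqref{eq:sandwich}, we find $u^*$ such that $c_0I\le B\le I$ within distance $R'+1$ of $u^*$, for some $c_0>0$. With probability bounded below, the shocks put $u_1,\dots,u_{n-1}$ within distance $1$ of $u^*$, and $u_n$ close to the center of $U$. On this event $|u_n-u_n'|\le(1-c_0)^{n-1}R'$.
\end{proof}

\begin{proposition}\label{prop:crit}
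We have $\chi_-\le\lambda\le\chi_+$. If $\chi_->0$, the dynamics is chaotic. If $\chi_+<0$, it is synchronizing.
\end{proposition}

\begin{proof}
Run \eqref{eq:pair} from any state. Let $\Omega_0$ be the event that $\{n:r_n\ge\epsilon\}$ has density zero for every $\epsilon>0$. On $\Omega_0$ the empirical measures of the chain are almost surely tight, by Lemma \ref{lem:stat}. Their limit points are carried by $r=0$. They are stationary, by the Feller property and the martingale law of large numbers applied to a countable dense set of test functions. By Lemma \ref{lem:L2}, that law also applies to $\log|J_{r_k}w_k|-h(z_k,w_k,r_k)$. Consequently, almost surely on $\Omega_0$,
\begin{equation}\label{eq:rates}
\text{all limit points of }\ \frac1n\sum_{k<n}\log|J_{r_k}w_k|\ \text{ lie in }[\chi_-,\chi_+].
\end{equation}
Taking $r_0=0$ and letting $w_0$ run through a basis shows that $\mathcal N_a\neq\emptyset$ and $\chi_-\le\lambda\le\chi_+$.

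Choose $R$ so that $\{|u|\le R\}$ has stationary probability above $1/2$. Almost surely, any two trajectories are in this ball together infinitely often. Lemma \ref{lem:close} and the conditional Borel--Cantelli lemma give $\liminf|u_n-u_n'|=0$, hence $\liminf|x_n-x_n'|=0$.

Suppose that $\chi_->0$ and $r_0>0$. On $\Omega_0$, \eqref{eq:rates} would force $r_n\to\infty$, so $\Pr(\Omega_0)=0$. Thus, for some random $\epsilon>0$, we have $|u_n-u_n'|\ge\epsilon$ on a set of times of positive upper density. By Lemma \ref{lem:stat}, at infinitely many of these times both states lie in one compact set. Since $x$ is continuous and injective, $\limsup|x_n-x_n'|>0$.

Suppose that $\chi_+<0$, so $\lambda<0$. Let $\phi$ be the random map $u_0\mapsto u_k$, and let $u_0$ have law $\rho_a$. For some $k$ we have $\E\log\|D\phi(u_0)\|<0$. By monotone convergence, for some $r>0$,
\[
\E\log\sup_{|u-u_0|\le r}\|D\phi(u)\|<0 .
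\]
Let $T_j$ be the sum of these logarithms over the first $j$ blocks of $k$ days, with $T_0=0$. By the ergodic theorem $T_j\to-\infty$ linearly. By induction, the ball about $u_0$ of radius $r\exp(-\sup_jT_j)$ is contracted by the factor $e^{T_j}$ after $j$ blocks. Hence some fixed ball $U$ is contracted exponentially with positive probability. By Lemma \ref{lem:close}, the conditional probability that two trajectories merge exponentially fast is bounded below at each joint visit to $\{|u|\le R\}$. By L\'evy's zero--one law, they do so almost surely.
\end{proof}

\section{The Lyapunov exponent for large $a$}\label{s:large}

In this section $a$ is large, and constants do not depend on it. Let $\delta=\delta(a)$ be the largest solution of
\[
a\,\tau(a\delta)=1 .
\]
Then $a\delta\to\infty$ and $\delta=a\delta\,\tau(a\delta)\to0$. In the three middle rows of Table \ref{tab}, $\delta\asymp a^{p-1}$.

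Since $t_i=\tau(aD_i+y_*)/\tau(a\delta)$, integrating \eqref{eq:index} shows that, for fixed $\zeta>0$,
\begin{equation}\label{eq:scale}
D_i=\delta\zeta\quad\Longrightarrow\quad t_i\to\zeta^{-1/p}.
\end{equation}
For $p=0$ the limit is $\infty$ if $\zeta<1$, and $0$ if $\zeta>1$. Fix $\gamma\in(0,1/p)$, with $\gamma>1$ if $p<1$. The same integration and \eqref{eq:sandwich} give, with $\zeta=G(u)/\delta$,
\begin{equation}\label{eq:potter}
\|B(u)\|\le C\zeta^{-\gamma}\quad(\zeta\ge1),\qquad\|B(u)\|\le C\zeta^{-2/p}\quad(\zeta\le1,\ p>0).
\end{equation}

\subsection{The critical set}

We first bound the contraction that occurs where $J$ is almost singular.

\begin{lemma}\label{lem:trans}
Let $Z_\epsilon$ be the set where $B$ has an eigenvalue in $[1-\epsilon,1+\epsilon]$. For large $a$, all $\epsilon\le1/4$ and all $R\ge1$,
\[
\operatorname{vol}\big(Z_\epsilon\cap\{|u|\le R\}\big)\le C\epsilon\,\delta R^{d-1}.
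\]
\end{lemma}

\begin{proof}
We show that along rays the eigenvalues cross $1$ with definite speed. A dot denotes the derivative along $s\mapsto e^su$. From $\sum\dot x_i=0$ we get $\dot y_i=y_i-\bar y$, where $\bar y=\sum\tau(y_k)y_k/\sum\tau(y_k)$. The numerator is bounded and the denominator is at least $\min_{[0,y_0]}\tau$, so $0\le\bar y\le C$. Since $\dot t_i/t_i=(y_i-\bar y)\tau'(y_i)/\tau(y_i)$, relation \eqref{eq:index} yields positive constants $C_1,c_1$ with
\begin{equation}\label{eq:tdot}
\dot t_i\le C_1t_i\ \text{ always},\qquad\dot t_i\le-t_i/2\ \text{ if }t_i<c_1a .
\end{equation}

Let $Bw=\beta w$ with $w\in\Sp$ and $\beta\in[\frac12,\frac32]$. Put $f_i=\ip{s_i-\bar s}{w}$. Then
\[
\sum t_if_i=0,\qquad\sum t_if_is_i=\beta w,\qquad\sum t_if_i^2=\beta,\qquad\ip{\dot Bw}{w}=\sum\dot t_if_i^2 .
\]
Fix a large $K$. One of the intervals $(K^k,K^{k+1}]$, $0\le k\le m$, contains no $t_i$. For this $k$ let $H=\{i:t_i>K^{k+1}\}$. We have $|f_i|\le2K^{-(k+1)/2}$ for $i\in H$, and $t_i|f_i|\le2K^{k/2}$ for $i\notin H$.

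The numbers $f_i$, $i\in H$, are the values at $s_i$ of an affine function. There are finitely many possible sets $H$. So we can choose an affine function $\tilde f$ with these values whose coefficients are at most $CK^{-(k+1)/2}$. Since $\sum_it_if_i\tilde f(s_i)=\beta\ip{\nabla\tilde f}{w}$, we obtain
\[
\sum_{i\in H}t_if_i^2=\beta\ip{\nabla\tilde f}{w}-\sum_{i\notin H}t_if_i\tilde f(s_i)\le CK^{-1/2}.
\]
If $K$ is large enough and $c_1a>K^m$, then \eqref{eq:tdot} gives
\[
\ip{\dot Bw}{w}\le-\beta/2+(C_1+\tfrac12)CK^{-1/2}\le-1/8 .
\]

Each ordered eigenvalue of $B(e^su)$ is locally Lipschitz in $s$. Almost everywhere its derivative equals $\ip{\dot Bw}{w}$ for a corresponding unit eigenvector. Thus each eigenvalue spends time at most $16\epsilon$ in $[1-\epsilon,1+\epsilon]$. By \eqref{eq:potter} we have $Z_\epsilon\subset\{G\le C\delta\}$, and $G$ is positively homogeneous. Hence
\[
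\int_0^1\mathbf 1_{Z_\epsilon}(e^su)\,ds\le16d\epsilon\,\mathbf 1_{\{G\le C\delta\}}(u).
\]
Integrate over $|u|\le R$. The left side gives at least $e^{-d}\operatorname{vol}(Z_\epsilon\cap\{|u|\le R\})$. The set $\{G\le C\delta\}$ lies in finitely many slabs of width $O(\delta)$, which bounds the right side.
\end{proof}

\subsection{The limit formula}

Let $\Sigma_{ij}=\{D_i=D_j=0\}\subset v_{ij}^\perp$ be the set where $i$ and $j$ tie for the best route. Using Lebesgue measure on $v_{ij}^\perp$ (a unit mass if $d=1$), define
\[
k_{ij}(z)=\frac1{|v_{ij}|}\int_{\Sigma_{ij}}g(u-z)\,du,\qquad
\kappa_{ij}=\int k_{ij}\,d\mu_\infty=\frac1{|v_{ij}|}\int_{\Sigma_{ij}}\rho_\infty .
\]
The numbers $\kappa_{ij}$ are finite and do not depend on the regularizer. We have $\kappa_{ij}>0$ exactly when $[s_i,s_j]$ is an edge of $P$. The corresponding vectors $v_{ij}$ span $V$.

A \emph{gauge} is a Lipschitz function $\Phi$ on $V$ that is positively homogeneous of degree one and positive outside the origin. For $0<p<1$ and a gauge $\Phi$, put
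\[
\Gamma_{ij}(w)=\int_0^\infty\log\frac{\Phi\big(w-\zeta^{-1/p}\ip{v_{ij}}{w}v_{ij}\big)}{\Phi(w)}\,d\zeta,\qquad
\Gamma(w)=\sum_{i\ne j}\kappa_{ij}\Gamma_{ij}(w).
\]
The sum is over ordered pairs.

\begin{theorem}\label{thm:limit}
If $0<p<1$, then for every gauge the function $\Gamma$ is continuous on $\Sp$, and
\[
\min_\Sp\Gamma\le\liminf_{a\to\infty}\frac{\chi_-}{\delta}\le\limsup_{a\to\infty}\frac{\chi_+}{\delta}\le\max_\Sp\Gamma .
\]
If $p=0$, then $\chi_-/\delta\to+\infty$. If $p=1$, then $\chi_+/\delta\to-\infty$.
\end{theorem}

\begin{proof}
For $p\in\{0,1\}$ let $\Phi$ be the Euclidean norm. Put
\[
L(u,w)=\log\frac{\Phi(J(u)w)}{\Phi(w)},\qquad H_a(z,w)=\frac1\delta\int L(u,w)\,g(u-z)\,du .
\]
The difference $L-\log|Jw|$ is the one-step increment of $\log\Phi(w)$ along the linearized chain. Hence $\int h\,d\nu=\delta\int H_a\,d\nu$ for every $\nu\in\mathcal N_a$.

\emph{Step 1: bounds.} Up to a null set, $V$ is the disjoint union of the open cones $C_{ij}$ on which $i$ is the unique best route and $j$ the unique second best. On $C_{ij}$ write $v=v_{ij}$ and
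\[
u=u'+\delta\zeta v/|v|^2,\qquad u'\perp v,\quad\zeta=G(u)/\delta>0 .
\]
Then $\delta^{-1}du=|v|^{-1}du'\,d\zeta$. Also $g(u-z)\le Ce^{-c|u'-z'|}$, where $z'$ is the projection of $z$ onto $v^\perp$. By \eqref{eq:potter} there is $\zeta_0$ such that $\|B\|\le1/2$ for $\zeta\ge\zeta_0$. We have three estimates.
\begin{itemize}
\item For $\zeta\ge\zeta_0$, $|L|\le C\zeta^{-\gamma}$, which is integrable if $p<1$. For the Euclidean norm we also have $L\le0$ there.
\item For $\zeta\le\zeta_0$ and $p>0$, $L^+\le\log(1+C\zeta^{-2/p})$, which is integrable.
\item For $\zeta\le\zeta_0$, $L^-\le C+\log^+(1/\operatorname{dist}(1,\operatorname{spec}B))$. Summing Lemma \ref{lem:trans} over unit shells about $z$ gives $\int_{Z_\epsilon}g(u-z)\,du\le C\epsilon\delta(1+|z|)^d$. Therefore
\[
\delta^{-1}\int_{\zeta\le\zeta_0}(L^-)^2g(u-z)\,du\le C(1+|z|)^d .
\]
\end{itemize}
So the contribution of $L^+$ to $H_a$ is at most $C$ if $p>0$, and that of $L^-$ is at most $C(1+|z|)^d$ if $p<1$. In these cases, for bounded $z$, the integrands in $(u',\zeta)$ are uniformly integrable and have uniformly small tails.

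\emph{Step 2: the limit of $H_a$.} Let $a\to\infty$ and $(z_a,w_a)\to(z,w)$. No three of the $s_k$ are collinear, so for almost every $u'\in v^\perp$ no third route ties with $i$ and $j$. Fix such a $u'$ and fix $\zeta$. If $u'\notin\Sigma_{ij}$, then eventually $u\notin C_{ij}$. If $u'\in\Sigma_{ij}$, then eventually $u\in C_{ij}$. In that case $t_i\to\infty$, $t_j\to\zeta^{-1/p}$ by \eqref{eq:scale}, and $t_k\to0$ for the other routes. For $p>0$, \eqref{eq:sandwich} gives
\[
B(u)\to\zeta^{-1/p}vv^T .
\]
If $0<p<1$, Step 1 and Vitali's theorem now give
\[
H_a(z_a,w_a)\to H(z,w)=\sum_{i\ne j}k_{ij}(z)\Gamma_{ij}(w).
\]

For $p\in\{0,1\}$ choose an edge with $\ip vw\ne0$. If $p=0$, then \eqref{eq:sandwich} gives $\ip{Bw_a}{w_a}\to\infty$ for $\zeta<1$. By Fatou's lemma and Step 1, $H_a(z_a,w_a)\to+\infty$. If $p=1$, the limit of $L$ behaves like $-\ip vw^2/\zeta$ for large $\zeta$, which is not integrable. In the same way $H_a(z_a,w_a)\to-\infty$.

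The sequences were arbitrary, so all these limits are locally uniform, and $H$ is continuous. By Step 1, so is $\Gamma=\int H\,d\mu_\infty$. Every $\nu\in\mathcal N_a$ has $z$-marginal $\mu_a$, whose moments are uniformly bounded. This finishes the cases $p=0$ and $p=1$.

\emph{Step 3: position and direction become independent.} Let $0<p<1$ and $\nu_a\in\mathcal N_a$. By tightness we may pass to a subsequence with $\nu_a\to\nu$. Then $\int H_a\,d\nu_a\to\int H\,d\nu$.

Let $f_1(z)$ and $f_2(w)\ge0$ be bounded and continuous. Almost everywhere $F\to F_\infty$ and $J\to I$. Thus the expectation of $f_1f_2$ after one step from $(z,w)$ converges, locally uniformly, to $f_2(w)\,\E f_1(F_\infty(z+\xi))$. Stationarity of $\nu_a$ gives
\[
\int f_1(z)f_2(w)\,d\nu=\int\E f_1(F_\infty(z+\xi))\,f_2(w)\,d\nu .
\]
So the $z$-marginal of $f_2\nu$ is stationary for $a=\infty$, and by uniqueness it is a multiple of $\mu_\infty$. Hence $\nu=\mu_\infty\otimes\nu'$ for a probability $\nu'$ on $\Sp$, and $\int H\,d\nu=\int\Gamma\,d\nu'$.
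\end{proof}

Step 3 also shows that $\mu_a\to\mu_\infty$ weakly for $0<p<1$.

\section{Which regularizers lead to chaos}\label{s:which}

By Theorem \ref{thm:limit} and Proposition \ref{prop:crit}, it is enough to find a gauge for which $\Gamma$ has constant sign. Below, ``for large $a$'' means for all $a>a_0$, where $a_0$ depends on the game, the shocks and the regularizer.

\subsection{Arbitrary networks}

\begin{lemma}
Let $0<p<1$, let $\Phi$ be the Euclidean norm, and let $\varphi\in[0,\pi/2]$ be the angle between the lines spanned by $w$ and $v_{ij}$. Then
\begin{equation}\label{eq:cos}
\Gamma_{ij}(w)=\frac{\pi|v_{ij}|^{2p}}{\sin\pi p}\,(\cos\varphi)^p\,\cos\big(p(\pi-\varphi)\big).
\end{equation}
\end{lemma}

\begin{proof}
For unit vectors $w,e$ with $|\ip ew|=\cos\varphi$, and for real $t$,
\[
|w-t\ip ew e|^2=1-2t\cos^2\varphi+t^2\cos^2\varphi=\big|1+t\cos\varphi\,\exp(\mathrm i(\pi-\varphi))\big|^2 .
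\]
Take real parts in the classical integral $\int_0^\infty\log(1+c\zeta^{-1/p})\,d\zeta=\pi c^p/\sin\pi p$, valid for $|\arg c|<\pi$, with $c=|v_{ij}|^2\cos\varphi\exp(\mathrm i(\pi-\varphi))$. The endpoint values of $\varphi$ follow by continuity.
\end{proof}

\begin{theorem}\label{thm:all}
Fix a game and a law of shocks.
\begin{enumerate}[i)]
\item If $p<1/2$, the dynamics is chaotic for large $a$. If also $p>0$, then $\lambda\asymp\delta$.
\item There is $p_1<1$ such that every regularizer with $p>p_1$ is synchronizing for large $a$.
\item If the game consists of $m\ge3$ parallel links, there is $p_0>1/2$ such that every regularizer with $p<p_0$ is chaotic for large $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:limit} covers $p=0$ and $p=1$. Otherwise we use \eqref{eq:cos}.

If $0<p<1/2$, then $\cos(p(\pi-\varphi))\ge\cos\pi p>0$. No $w\in\Sp$ is orthogonal to all edges, so $\Gamma>0$. This proves (i).

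As $p\to1$, the function $\pi^{-1}\sin(\pi p)\,\Gamma(w)$ converges uniformly on $\Sp$ to $-\sum\kappa_{ij}\ip{v_{ij}}{w}^2<0$. This proves (ii).

For $p=1/2$, $\Gamma_{ij}$ is a positive multiple of $\sqrt{\cos\varphi}\,\sin(\varphi/2)$. It is nonnegative, and vanishes only if $w$ is parallel or orthogonal to $v_{ij}$. For parallel links $P$ is a simplex, and $\ip{v_{ij}}{v_{ik}}=\alpha_i\ne0$ for distinct $i,j,k$. Given $w$, choose $v_{ij}$ not orthogonal to it. If $w$ is parallel to $v_{ij}$, then it is neither parallel nor orthogonal to $v_{ik}$. So $\Gamma>0$ at $p=1/2$, and (iii) follows by continuity in $p$.
\end{proof}

\subsection{Two routes}

\begin{theorem}\label{thm:two}
Let $m=2$, $v=v_{12}$ and $\kappa=\kappa_{12}$. For $0<p<1$,
\[
\lim_{a\to\infty}\lambda/\delta=2\pi\kappa|v|^{2p}\cot\pi p .
\]
For large $a$ the dynamics is chaotic if $p<1/2$ and synchronizing if $p>1/2$. For the log-barrier, $\lambda\sim-2\kappa\,(\log a)/a$, and the dynamics is synchronizing for large $a$.
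\end{theorem}

\begin{proof}
Here $d=1$, so $\varphi=0$ in \eqref{eq:cos} and $\Gamma$ is constant. Moreover,
\begin{equation}\label{eq:1d}
\chi_-=\chi_+=\lambda=\int_\R\log|1-B(u)|\,\rho_a(u)\,du .
\end{equation}
For the log-barrier the leading term vanishes. The next one is computed in Appendix \ref{s:log}.
\end{proof}

\subsection{Many routes}

\begin{theorem}\label{thm:many}
For every $\epsilon>0$ there is $m_0$ with the following property. Take $m\ge m_0$ parallel links with $\alpha_e=1$ and $\beta_e=0$, and shocks whose law is invariant under permutations of the links. Then for large $a$ the dynamics is
\[
\text{chaotic if }\ 1-p\ge\frac{1+\epsilon}{\log_2m},\qquad\text{synchronizing if }\ 1-p\le\frac{1-\epsilon}{\log_2m}.
\]
\end{theorem}

The proof constructs a gauge for which $\Gamma$ is asymptotically independent of $w$ near the threshold.

\begin{proof}
By Theorem \ref{thm:all} we may assume $1/2\le p<1$. In this proof constants are absolute, and $o(\cdot)$ refers to $m\to\infty$, uniformly in $p$ and $w$. We use the local notation
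\[
\eta=1-p,\qquad b=\frac1{\log_2m},\qquad q=p-b,\qquad M=\log m,\qquad\Lambda=\frac1\eta+\frac1b .
\]

The space $V$ consists of the vectors in $\R^m$ with sum zero. By symmetry and uniqueness of $\rho_\infty$, all $\kappa_{ij}$ equal one number $\kappa>0$. Put $\Delta_{ij}=|w_i-w_j|$. The map $T_tw=w-t\ip{v_{ij}}{w}v_{ij}$ moves each of $w_i,w_j$ by $r=t\Delta_{ij}$ in the direction of the other. Call the result $w^{ij,r}$. If $\Phi(w)=1$, a change of variables gives
\begin{equation}\label{eq:Gm}
\Gamma(w)=\kappa\sum_{i\ne j}\Delta_{ij}^p\int_0^\infty\log\Phi(w^{ij,r})\,\frac{p\,dr}{r^{1+p}} .
\end{equation}

\emph{Step 1: the gauge.} Let $X,X',Y$ be independent, uniformly chosen coordinates of $w$, and let $Z=X-X'$. Put
\[
[x]=\sqrt{1+x^2},\qquad\phi(x)=[x]^q,\qquad\Psi(w)=\E\phi(Z).
\]
Define $\Phi$ by $\Psi(w/\Phi(w))=M$. It is homogeneous and smooth outside the origin, hence a gauge. The derivative of $\log\Psi(cw)$ with respect to $\log c$ lies between $q(1-1/\Psi)$ and $q$. Therefore
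\begin{equation}\label{eq:gauge}
\log\Phi(w')=\frac{1+O(1/M)}{q}\,\log\frac{\Psi(w')}{M}\qquad\text{whenever }\Psi(w')\ge M/2 .
\end{equation}

Fix $w$ with $\Phi(w)=1$. Only differences of coordinates matter, so we shift them to have median zero. Then $\Pr(|X|\ge x)\le2\Pr(|Z|\ge x)$ for $x>0$, and so $\E|X|^q\le2M$.

We have $|\phi(x\pm r)-\phi(x)|\le\bar r$, where $\bar r=\min(r,r^q)$. Collecting the terms of $\Psi$ that involve $i$ or $j$ gives
\begin{equation}\label{eq:jump}
\Psi(w^{ij,r})-M=\frac2m\big(R_{ij}(r)+R_{ji}(r)\big)+O(\bar r/m^2),
\end{equation}
where
\[
R_{ij}(r)=\E\Big(\phi\big(w_i-X'+r\sgn(w_j-w_i)\big)-\phi(w_i-X')\Big),\qquad|R_{ij}(r)|\le\bar r .
\]
Put $r_0=(c_0mM)^{1/q}$, with the absolute constant $c_0$ so small that
\begin{equation}\label{eq:rel}
|\Psi(w^{ij,r})/M-1|\le\tfrac12(|r|/r_0)^q\qquad\text{for all real }r .
\end{equation}
Since $m^b=2$ and $\max|w_i|^q\le2mM$, we have
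\begin{equation}\label{eq:sizes}
r_0^{-b}=2^{-1/q}+o(1),\qquad\max|w_i|\le Cr_0,\qquad\E|X|^p\le CM .
\end{equation}

\emph{Step 2: large jumps.} By \eqref{eq:gauge}, \eqref{eq:rel} and \eqref{eq:sizes}, $\Phi(T_tw)\le(2+|t|)^C\Phi(w)$ for all real $t$ and, by homogeneity, for all $w$. The inverse of $T_t$ is $T_{t/(2t-1)}$, so this also gives a lower bound for $\Phi(T_tw)$. Together with \eqref{eq:rel}, for $r\ge r_0$ we obtain
\[
|\log\Phi(w^{ij,r})|\le C\Big(1+\log\frac r{r_0}+\log^+\frac1{|1-2r/\Delta_{ij}|}\Big).
\]
As $\Delta_{ij}\le Cr_0$, the range $r\ge r_0$ contributes $O(r_0^{-p})=O(1/(mM))$ to each integral in \eqref{eq:Gm}.

\emph{Step 3: small jumps.} For $r\le r_0$, \eqref{eq:gauge}--\eqref{eq:rel} give
\[
\log\Phi(w^{ij,r})=\frac{2}{qmM}\Big(R_{ij}(r)+R_{ji}(r)+O\big(\bar r/M+\bar r(r/r_0)^q\big)\Big).
\]
The error term has integral $O(\Lambda/M+1)$ against $r^{-1-p}dr$ on $(0,r_0)$. Summing over pairs, we get
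\[
\Gamma(w)=\frac{4\kappa m}{qM}\Big(\E\big(|X-Y|^p\,\mathcal I\big)+O(\Lambda+M)\Big),
\]
where, with $e=\sgn(Y-X)$,
\[
\mathcal I=\int_0^{r_0}\big(\phi(Z+er)-\phi(Z)\big)\frac{p\,dr}{r^{1+p}} .
\]
For $r\le[Z]$ the difference in this integral is $e\phi'(Z)r+O([Z]^{q-2}r^2)$. For $r\ge[Z]$ it is $r^q+O([Z]^q)$. Hence
\[
\mathcal I=\frac{pq}{\eta}\,e\,Z[Z]^{-1-b}+\frac pb\big([Z]^{-b}-r_0^{-b}\big)+O(1).
\]
This also holds if $r_0<[Z]\le Cr_0$, since the range between $r_0$ and $[Z]$ then contributes $O(1)$. Because $\Lambda+M=o(M\Lambda)$, we arrive at
\begin{equation}\label{eq:balance}
\Gamma(w)=\frac{4\kappa mp}{qM}\Big(\frac{\mathcal G}{b}-\frac{q\mathcal L}{\eta}+o(M\Lambda)\Big),
\end{equation}
where
\[
\mathcal G=\E\Big(|X-Y|^p\big([Z]^{-b}-r_0^{-b}\big)\Big),\qquad
\mathcal L=\E\Big(|X-Y|^p\sgn(X-Y)\,Z[Z]^{-1-b}\Big).
\]
By \eqref{eq:sizes}, $|\mathcal L|\le CM$.

\emph{Step 4: the values of $\mathcal G$ and $\mathcal L$.} Call a coordinate \emph{large} if its modulus exceeds $K=M^4$, and \emph{small} otherwise. We have $K^b\to1$, and $\Pr(|X|>K/2)=o(1)$ by Markov's inequality. Put
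\[
A=\E(|X|^q;\,X\text{ large}),\quad A'=\E(|X|^p;\,X\text{ large}),\quad A_0=\E(|Z|^p;\,X,X'\text{ small}).
\]
All three are $O(M)$. By independence,
\begin{equation}\label{eq:indep}
\E\big(1+|X|^p;\ |Y|>K/2\big)=o(M),
\end{equation}
and the same holds for any two of $X,X',Y$. Using \eqref{eq:indep}, we may make the following changes in $\mathcal G$ and $\mathcal L$ at a cost of $o(M)$.
\begin{itemize}
\item Discard the event that at least two of $X,X',Y$ are large, and the event that only $X'$ is large.
\item If only $X$ is large, replace $Y$ by $0$ and assume $|X'|\le K/2$. Then $[Z]^{-b}=(1+o(1))|X|^{-b}$ and $Z/[Z]=\sgn X+o(1)$.
\item If only $Y$ is large, replace $X-Y$ by $-Y$.
\item If $X$ and $X'$ are small, replace $[Z]^{-b}$ by $1$.
\end{itemize}
The same splitting of $\Psi(w)=M$ gives $M=2A+A_0+o(M)$. Adding the cases ``only $X$ large'', ``only $Y$ large'' and ``all small'', we find
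\begin{align}
\mathcal G&=(A-r_0^{-b}A')+(1-r_0^{-b})A'+(1-r_0^{-b})A_0+o(M)\notag\\
&=\tfrac12M+\big(\tfrac12-r_0^{-b}\big)(2A'+A_0)+o(M).\label{eq:gain}
\end{align}
Since $q<1$, \eqref{eq:sizes} shows that $\mathcal G\ge M/2-o(M)$.

Suppose now that $\eta/b$ stays bounded. Then $q\to1$, so $\mathcal G=M/2+o(M)$ by \eqref{eq:sizes} and \eqref{eq:gain}. In $\mathcal L$, the first case contributes $A+o(M)$. The second contributes $o(M)$, because $Z[Z]^{-1-b}$ is antisymmetric in $(X,X')$ and independent of $Y$. In the third case we use $K^\eta\to1$, which gives
\[
|X-Y|^p\sgn(X-Y)=(1+o(1))(X-Y)+O(1).
\]
By antisymmetry again, this case contributes, up to $o(M)$,
\[
\E\big((X-Y)Z/[Z];\text{ all small}\big)=\tfrac12\E\big(Z^2/[Z];\text{ all small}\big)=\tfrac12A_0+o(M).
\]
Thus $\mathcal L=M/2+o(M)$, and \eqref{eq:balance} becomes
\begin{equation}\label{eq:final}
\Gamma(w)=2\kappa m\Big(\log_2m-\frac1{1-p}+o(\Lambda)\Big).
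\end{equation}

\emph{Step 5: the sign.} Take any sequence of triples $(m,p,w)$ with $m\to\infty$, and pass to a subsequence on which $\eta/b\to c\in[0,\infty]$. If $c<\infty$ and $c\ne1$, then \eqref{eq:final} shows that $\Gamma(w)$ eventually has the sign of $c-1$. If $c=\infty$, then $\Lambda\sim1/b$. In this case \eqref{eq:balance}, $\mathcal G\ge M/2-o(M)$ and $|\mathcal L|\le CM$ show that $\Gamma(w)$ is eventually positive. So for $m\ge m_0(\epsilon)$, the function $\Gamma$ has the required sign on all of $\Sp$.
\end{proof}

\begin{corollary}
A regularizer is synchronizing for large $a$ in every game, and for every law of shocks, if and only if its index is $1$.
\end{corollary}

\begin{proof}
For $p=1$ use Theorem \ref{thm:all}(ii). For $p<1$ use Theorem \ref{thm:many} with $m$ large.
\end{proof}

\section{Conclusion}

Without shocks, every regularizer in Table \ref{tab} is Li-Yorke chaotic at large demand in the asymmetric two-route games of \cite{source}. Shocks of any fixed size separate them. The Shannon and Tsallis entropies make every pair of distinct trajectories chaotic on every network, while the exponential barrier makes the population forget its initial beliefs. A power barrier synchronizes $m$ identical routes once its exponent exceeds about $\log_2m$.

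The law of the shocks is fixed before the demand grows, and we give no bound on $a_0$. Thus the theorems do not describe typical orbits of the deterministic maps. We also do not know whether every game has a single critical index. Theorem \ref{thm:all} confines all transitions to the interval $[1/2,p_1]$.

\appendix

\section{The log-barrier on two routes}\label{s:log}

We complete the proof of Theorem \ref{thm:two}. Identify $V$ with $\R$, oriented so that $y=1/x_1-1/x_2$ equals $a|v|u$. Since $t_i=ax_i^2$, we have
\[
B=\frac{A}{Q(y)},\qquad A=a|v|^2,\qquad Q(y)=x_1^{-2}+x_2^{-2}=y^2+4+2\sqrt{y^2+4}.
\]
In particular $B$ is even and $B\le1/(au^2)$.

By (G2), the even part of $\rho_a=\mu_a*g$ equals $\rho_a(0)+O(\min(u^2,1))$, uniformly in $a$. Insert this into \eqref{eq:1d}. On $|u|\ge2/\sqrt a$ we have $|\log(1-B)|\le2/(au^2)$, so the error contributes $O(1/a)$. On $|u|\le2/\sqrt a$ the integral of $\big|\log|1-B|\big|$ is $O(a^{-1/2})$, by the bound on $B$ and Lemma \ref{lem:trans}. There the error contributes $O(a^{-3/2})$. Thus
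\[
\lambda=\frac{2\rho_a(0)}{a|v|}\,\mathcal J+O(1/a),\qquad\mathcal J=\int_0^\infty\log\Big|1-\frac A{Q(y)}\Big|\,dy .
\]

Substitute $r=\sqrt{Q(y)}\ge\sqrt8$. Then $y^2=(\sqrt{1+r^2}-1)^2-4$, so $y=r-1+O(1/r)$. Write $dy/dr=1+f(r)$. The function $f$ is integrable, it is $O(r^{-2})$ at infinity, and $\int_{\sqrt8}^\infty f=\sqrt8-1$.

By \eqref{eq:cos} with $p=1/2$ and $\varphi=0$, we have $\int_0^\infty\log|1-A/r^2|\,dr=0$. Therefore
\[
\mathcal J=-\int_0^{\sqrt8}\log\Big|1-\frac A{r^2}\Big|\,dr+\int_{\sqrt8}^\infty f(r)\log\Big|1-\frac A{r^2}\Big|\,dr .
\]
Now use $\log|1-A/r^2|=\log A-2\log r+\log|1-r^2/A|$. The last two terms contribute $O(1)$ to each integral, and we get
\[
\mathcal J=-\sqrt8\log A+(\sqrt8-1)\log A+O(1)=-\log a+O(1).
\]
Finally, $\rho_a(0)/|v|\to\kappa$, because $\mu_a\to\mu_\infty$. Hence $\lambda\sim-2\kappa(\log a)/a$. \qed

\end{document}
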